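\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathsf M}
\newcommand{\hM}{\hat{\mathsf M}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\tO}{\tilde O}

\title{Exact Calibration of GEV Return Levels at No Asymptotic Cost,\\ up to a Sharp Shape Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimated return level is \emph{calibrated} if the next observation exceeds it with exactly the nominal probability $p$, whatever the parameters. We consider $N$ i.i.d.\ observations from a Generalized Extreme Value (GEV) distribution with unknown $(\xi,\mu,\sigma)$, and $p\sim cN^{-r}$ for any fixed $r>0$, so that the return period may be far longer than the record. For all $N$ above a bound which does not depend on the parameters, we construct a finite, randomized, location and scale equivariant estimator which is calibrated for every $\xi\in\mathbb R$. If $\xi>-1/2$ and $\xi>-1/(2r)$, it is asymptotically equivalent to the maximum likelihood estimator, and its limit distribution attains the Cram\'er--Rao bound. The threshold is sharp: if $-1/2<\xi\le -1/(2r)$, no calibrated estimator is efficient. The construction uses empirical quantiles to move an exceedance probability from the far tail to the center of the sample, with no bias.
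\end{abstract}

\section{Introduction}

The maximum of a long series of measurements, such as an annual flood, is usually described by a Generalized Extreme Value (GEV) distribution. Its Cumulative Distribution Function (CDF) is
\[
G_\theta(y)=\exp\Big(-\Big(1+\xi\,\frac{y-\mu}{\sigma}\Big)_+^{-1/\xi}\Big),\qquad \theta=(\xi,\mu,\sigma)\in\mathbb R^2\times(0,\infty),
\]
with the usual limit at $\xi=0$. The model is mainly fitted in order to estimate the \emph{return level} $x_p(\theta)$, which is exceeded with a small probability $p$:
\begin{equation}\label{eq:xp}
x_p(\theta)=\mu+\sigma\int_0^L e^{\xi y}\,dy,\qquad L=-\log\lambda,\qquad \lambda=-\log(1-p).
\end{equation}

Let $Y_1,\dots,Y_{N+1}$ be i.i.d.\ with CDF $G_\theta$. Let $U$ be a real-valued, possibly randomized, estimator of $x_p(\theta)$ computed from $Y_1,\dots,Y_N$. Two things are asked of $U$. It should be as accurate as possible. It should also be \emph{calibrated}, which means that
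\begin{equation}\label{eq:cal}
P_\theta(Y_{N+1}>U)=p\qquad\text{for all }\theta .
\end{equation}
The Maximum Likelihood Estimator (MLE) can miss \eqref{eq:cal} by a wide margin. With 50 annual maxima, \citet{jewson} find that its 200-year level is exceeded more than twice as often as announced. The main earlier results are the following.
\begin{enumerate}
\item Parameter estimation: The MLE is asymptotically efficient for $\xi>-1/2$ \citep{bucher}. The Multi-Quantile estimators of \citet{lin} are asymptotically normal without this restriction on $\xi$. These results concern accuracy, and \emph{do not give \eqref{eq:cal}}.
\item Distribution-free methods: Order statistics, or conformal bounds \citep{vovk}, satisfy \eqref{eq:cal}, but are finite \emph{only for $p\ge 1/(N+1)$}. The extension to smaller $p$ by \citet{pasche} relies on asymptotic confidence intervals.
\item Invariance methods: Right Haar priors satisfy \eqref{eq:cal} in location and scale families \citep{severini}. For GEV distributions this applies \emph{only when $\xi$ is known}.
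\item Approximate calibration: Bootstrap corrections \citep{beran,hall2002} and Bayesian methods \citep{padoan,jewson} allow an unknown shape, but are \emph{only approximately calibrated}. \citet{mcrobie} raised the question of exact calibration in three-parameter extreme value families. For Generalized Pareto distributions he obtained it in the limits $\xi\to\pm\infty$.
\end{enumerate}

In this paper we determine when the two requirements are compatible. Throughout, $p=p_N$ is a sequence such that $N^rp_N$ has a finite positive limit, for some fixed $r>0$. Thus $r>1$ corresponds to extrapolation far beyond the sample. We show that any preliminary estimator $\hat\theta$, computed from all but $o(N)$ of the observations, can be turned into a randomized estimator $U$ with the following properties.
\begin{itemize}
\item For $N\ge N_0$, equation \eqref{eq:cal} holds exactly, \emph{for every $\theta$}. The bound $N_0$ depends only on the sequence $(p_N)$ (Theorem \ref{th:exact}).
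\item If $\hat\theta$ is $\sqrt N$-consistent and $\xi>-1/(2r)$, then $U-x_p(\hat\theta)$ is of smaller order than the estimation error (Theorem \ref{th:accuracy}).
\end{itemize}
Starting from the MLE, we get one calibrated estimator which is asymptotically efficient at every $\xi>\max(-1/2,-1/(2r))$ (Corollary \ref{cor:efficient}). On the rest of the range $\xi>-1/2$ we prove that no calibrated estimator is efficient (Theorem \ref{th:converse}). There our estimator loses only a power of $\log N$. These are statements about what is possible: $N_0$ is very large, and efficiency refers to the limit distribution. Section \ref{sec:limits} lists the limitations.

The main step is to construct an exactly unbiased estimator of an exceedance probability close to $p$, which \emph{never exceeds $p$ in absolute value, whatever the data}. Counting exceedances cannot do this when $p\ll1/N$. We start instead from the three-quantiles estimators of \citet{lin}, with percentiles chosen in the manner of \citet{pickands}. We read them as estimators of the affine map which carries $G_\theta$ to $G_\theta^2$. Applying the inverse of this map about $\log_2(1/p)$ times brings the return level to the center of the sample. The error made in estimating the map can be reproduced exactly from the data, and can therefore be removed.

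Several tools are classical: averaging over permutations \citep{halmos}, normal approximation of permutation distributions \citep{hoeffding}, deconvolution with band-limited kernels \citep{stefanski}, and iterated bias correction \citep{hall1988}.

Sections \ref{sec:quantiles} and \ref{sec:relations} contain the facts on empirical quantiles and the exact identity that we need. Section \ref{sec:exact} defines the estimator and proves calibration. Section \ref{sec:accuracy} studies its accuracy, and Section \ref{sec:compare} compares it with the MLE. Two auxiliary lemmas are proved in the appendices.

\section{Empirical quantiles under random splitting}\label{sec:quantiles}

Put $\ell=\log N$ and $\epsilon=\ell^2N^{-1/2}$. In Sections \ref{sec:quantiles} to \ref{sec:exact} and in the appendices, $N$ is assumed large. There, the meaning of ``large'' and the positive constants $c,C$ depend only on the sequence $(p_N)$, and \emph{never on $\theta$ or on the data}. We write $\tO(x)$ for a quantity bounded in absolute value by $C\ell^Cx$, and $\|\cdot\|$ for the supremum norm. An event is \emph{negligible} if its probability is at most $Ce^{-c\ell^2}$. We write $G=G_\theta$ and $\bar G=1-G$, and $W$ is a standard normal variable. Samples with ties have probability zero and are ignored.

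A \emph{rank event} is an event determined by the ranks of an i.i.d.\ sample. For \emph{every} value of the sample, the proportion of its reorderings for which a rank event occurs equals the probability of that event. This fact will turn probability bounds into bounds valid for all data.

We fix three percentiles, each the square root of the previous one:
\[
q_1=1/16,\qquad q_2=1/4,\qquad q_3=1/2 .
\]

\begin{definition}[Frames]
The \emph{frame} of $k$ numbers is the increasing affine map $g$ such that $g(0)$ and $g(1)$ are their empirical $q_1$- and $q_2$-quantiles. A \emph{simple frame} of size $k$ is the frame of $k$ observations. A \emph{double frame} of size $k$ is the frame of the maxima of $k$ disjoint pairs of observations. Let $g,g'$ be double frames and $g''$ a simple frame, all independent and of size $k$. We call
\[
\nu=g\circ (g')^{-1}\quad\text{a \emph{null map}},\qquad B=g\circ (g'')^{-1}\quad\text{a \emph{step map}}
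\]
of size $k$. They use $4k$ and $3k$ observations respectively.
\end{definition}

Let $\hat G$ be the empirical CDF of an independent \emph{pilot sample}. A simple frame $g$ is \emph{regular} if $\hat G(g(0))$ and $\hat G(g(1))$ are within $\epsilon$ of $q_1$ and $q_2$. A double frame is regular if they are within $\epsilon$ of $q_2$ and $q_3$. A null or step map is regular if both of its frames are. For a null map, set
\[
V=\sqrt k\,\big(\hat G(g(0))-\hat G(g'(0)),\ \hat G(g(1))-\hat G(g'(1))\big),\qquad
\Sigma=\begin{pmatrix}15/32&3/16\\3/16&3/8\end{pmatrix}.
\]

\begin{lemma}\label{lem:ranks}
Assume that all samples and frames have sizes between $N\ell^{-3/2}$ and $N$. Each of the following statements defines a rank event with negligible complement.
\begin{enumerate}
\item[(i)] A given frame is regular.
\item[(ii)] The empirical CDF of a given further sample is uniformly within $N^{-1/3}$ of $\hat G$.
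\item[(iii)] For a given null map, let $\cF$ be generated by the pilot sample and the unordered set of the $2k$ pairs. Then $P(\nu\text{ is not regular}\mid\cF)\le1/N$. Moreover, for every $\gamma\in\mathbb R^2$, the conditional law of $\gamma\cdot V$ given $\cF$ is within $|\gamma|N^{-1/5}$ of $\mathcal N(0,\gamma\Sigma\gamma^*)$ in Wasserstein-1 distance.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on $\cF$ amounts to averaging over all splits of the $2k$ pairs into two halves. So all three statements depend only on ranks, and we may take the observations uniform on $[0,1]$. Pair maxima then have CDF $x^2$.

By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{massart}, outside a negligible event each empirical CDF $F$ involved is within $\epsilon/10$ of its true CDF $F_0$. The points $g(0),g(1)$ of each frame are then within $\epsilon/2$ of their limits. This proves (i) and (ii).

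For fixed $u$, outside a negligible event we also have
\begin{equation}\label{eq:osc}
\sup_{|x-u|\le2\epsilon}\big|(F-F_0)(x)-(F-F_0)(u)\big|=\tO(N^{-3/4}).
\end{equation}
Indeed, for a sample of size $k$, Bernstein's inequality shows that the number of points in this interval is within $\ell\sqrt{k\epsilon}$ of its mean, which is $O(k\epsilon)$. One then applies the DKW inequality to these points, conditionally on their number.

Let $F_1,F_2$ be the empirical CDFs of the two halves, and $F=(F_1+F_2)/2$. For $j=1,2$ put $z_j=g(j-1)$, $z_j'=g'(j-1)$, $u_j=\sqrt{q_j}$, and
\[
V_j'=\sqrt k\,\frac{F(z_j)-F(z_j')}{2u_j},\qquad V_j''=\sqrt k\,\frac{F_2(u_j)-F_1(u_j)}{2u_j}.
\]
We have $F_1(z_j)=F_2(z_j')$. So by \eqref{eq:osc}, outside a negligible event $\mathcal B$, the map $\nu$ is regular and each of $V_j,V_j',V_j''$ equals $\sqrt k(z_j-z_j')+\tO(N^{-1/4})$. On $\mathcal B$ they are bounded by $2\sqrt k$. By Markov's inequality, $P(\mathcal B\mid\cF)\le1/N$ outside a negligible event. In that case
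\[
E(|V-V'|\mid\cF)=\tO(N^{-1/4}),\qquad\text{and also}\qquad E|V'-V''|=\tO(N^{-1/4}).
\]
The vector $V'$ depends only on which of the sorted maxima fall in the first half, so it is independent of $\cF$. The vector $V''$ is a normalized sum of $k$ bounded centered i.i.d.\ vectors. Their covariances are $(\min(q_i,q_j)-q_iq_j)/(2u_iu_j)=\Sigma_{ij}$. A normalized sum of $k$ copies of a centered variable $X$ is within $E|X|^3/(\sqrt k\,EX^2)$ of its normal limit in Wasserstein-1 distance \citep{goldstein}. For $\gamma\cdot V''$ this is at most $C|\gamma|/\sqrt k$. The triangle inequality gives (iii).
\end{proof}

\section{Three-quantiles relations for exceedance probabilities}\label{sec:relations}

\subsection{The doubling relation}

Define the affine map
\[
A(x)=\mu+a(x-\mu)+\sigma\,\frac{a-1}{\xi},\qquad a=2^\xi,
\]
with $A(x)=x+\sigma\log2$ when $\xi=0$. Then $G(Ax)^2=G(x)$, so $A(Y_1)$ has the law of $\max(Y_1,Y_2)$. If $T_j$ is the $q_j$-quantile of $G$, then $A(T_1)=T_2$ and $A(T_2)=T_3$.

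For a polynomial $P(u)=\sum_{m\ge1}c_mu^m$ and a bounded measurable function $h$, set
\[
\M_P(h)=-\int h\;d[P(\bar G)]=\sum_m c_m\,E\,h(\min(Y_1,\dots,Y_m)).
\]
Let $\pi(u)=2u-u^2$, so that $\pi(\bar G)=1-G^2$.

\begin{lemma}\label{lem:doubling}
If $\nu$ and $B$ are a null map and a step map of the same size, then
\[
E\,\M_{P\circ\pi}(h\circ\nu)=E\,\M_P(h\circ B).
\]
\end{lemma}

\begin{proof}
Since $\pi(\bar G)=\bar G\circ A^{-1}$, we have $\M_{P\circ\pi}(h\circ\nu)=\M_P(h\circ\nu\circ A)$. Empirical quantiles are equivariant, so $g'$ has the law of $A\circ g''$. Hence $\nu\circ A$ has the law of $B$.
\end{proof}

The point of this relation is that $A$ does not appear in it.

\subsection{Polynomials and their unbiased estimators}

Let $d=\lceil\ell^{3/2}\rceil$. Let $P_i$ be the Taylor polynomial of degree $d$ at $0$ of $1-(1-u)^{2^{-i}}$. This function is the generating function of a distribution studied by \citet{sibuya}, so the coefficients of $P_i$ are nonnegative with sum at most 1. Note that $P_0(u)=u$. Because $1-\pi(u)=(1-u)^2$, the polynomial
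\begin{equation}\label{eq:R}
R_i=P_i-P_{i+1}\circ\pi
\end{equation}
contains only monomials of degrees $d+1,\dots,2d$.

Given a \emph{test sample} of size at least $2d$, define $\hM_P(h)$ by replacing $E\,h(\min(Y_1,\dots,Y_m))$ with the average of $h(\min S)$ over all subsets $S$ of size $m$ of the test sample. This is an unbiased estimator of $\M_P(h)$.

\begin{lemma}\label{lem:poly}
For every test sample, $\hM_{P_i}$ is a positive measure of mass at most 1, and $|\hM_{R_i}(h)|$ and $|\hM_{P_i\circ\pi}(h)|$ are at most $3^d\|h\|$. If a proportion at most $u\le1/5$ of the test sample exceeds $x_0$, then:
\begin{enumerate}
\item[(i)] $\hM_{P_i}$ gives $(x_0,\infty)$ a mass at most $1-(1-u)^{2^{-i}}$;
\item[(ii)] it gives a mass at most $2^{1-i}u'$ to any subinterval of $(x_0,\infty)$ which contains a proportion $u'$ of the test sample;
\item[(iii)] $|\hM_{R_i}(h)|\le2^{-d}\|h\|+3^d\sup_{x\le x_0}|h(x)|$.
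\end{enumerate}
\end{lemma}

\begin{proof}
The coefficients of $P_{i+1}\circ\pi$, and hence those of $R_i$, are dominated in absolute value by those of $P_{i+1}(2u+u^2)$. These add up to at most $3^d$, which gives the first claims.

Let $n$ be the size of the test sample. The minimum of a random subset of size $m$ exceeds $x_0$ with probability at most $u^m$, which gives (i). It equals the $j$-th largest test point with probability
\[
\binom{j-1}{m-1}\Big/\binom nm\le\frac mn\Big(\frac jn\Big)^{m-1}.
\]
So this point has mass at most $P_i'(j/n)/n$, which is at most $2^{1-i}/n$ if $j\le n/2$. This gives (ii). Finally, the coefficients $c_m$ of $R_i$ satisfy
\[
\sum_{m>d}|c_m|5^{-m}\le2^{-d}\sum_m|c_m|(2/5)^m\le2^{-d}P_{i+1}(24/25)\le2^{-d},
\]
which gives (iii).
\end{proof}

\subsection{An exact identity}

\begin{theorem}\label{th:identity}
Fix integers $J,K\ge1$ and a bounded measurable function $h_0$. For $0\le i<K$, let $\mathcal D_i$ be the convolution with a fixed integrable function. Let $B_i$ be a step map and $\nu_{i,1},\dots,\nu_{i,J}$ be null maps, all of the same size $k_i$. Assume that all these maps and the test sample are independent. Define $h_{i,0}=h_i$ and
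\begin{equation}\label{eq:rec}
h_{i,j}=h_{i,j-1}-(\mathcal D_ih_{i,j-1})\circ\nu_{i,j}\quad(1\le j\le J),\qquad
h_{i+1}=\sum_{j=1}^J(\mathcal D_ih_{i,j-1})\circ B_i .
\end{equation}
Then, for every $\theta$,
\begin{equation}\label{eq:Psi}
\Psi=\hM_{P_K}(h_K)+\sum_{i<K}\Big[\hM_{P_i}(h_{i,J})+\hM_{R_i}(h_i-h_{i,J})\Big]
\end{equation}
is an unbiased estimator of $E\,h_0(Y_1)$.
\end{theorem}

\begin{proof}
All the functions involved are bounded by a deterministic constant. By \eqref{eq:rec},
\[
h_i-h_{i,J}=\sum_{j=1}^J(\mathcal D_ih_{i,j-1})\circ\nu_{i,j}.
\]
The function $h_{i,j-1}$ is independent of $\nu_{i,j}$ and of $B_i$. Applying Lemma \ref{lem:doubling} to each term gives
\[
E\,\M_{P_{i+1}\circ\pi}(h_i-h_{i,J})=E\,\M_{P_{i+1}}(h_{i+1}).
\]
Together with \eqref{eq:R}, this yields
\[
E\,\M_{P_i}(h_i)=E\,\M_{P_i}(h_{i,J})+E\,\M_{R_i}(h_i-h_{i,J})+E\,\M_{P_{i+1}}(h_{i+1}).
\]
Sum over $i<K$ and use $\M_{P_0}(h_0)=E\,h_0(Y_1)$. The test sample is independent of these functions, so $\M$ can be replaced by $\hM$ inside the expectations.
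\end{proof}

We will choose $\mathcal D_i$ so that it nearly undoes the average effect of a null map. Then only the first term of \eqref{eq:Psi} matters, and this term is of order $2^{-K}$.

\section{Calibrated estimators of return levels}\label{sec:exact}

\subsection{Two auxiliary constructions}

The first lemma, proved in Appendix (A), provides a smoothing kernel and an inverse of Gaussian smoothing. Let $\mathcal H$ be the space of bounded smooth functions whose Fourier transform has compact support in $(-2,2)$.

\begin{lemma}\label{lem:kernel}
There are a CDF $\cK$ and operators $D_v$, $v\ge0$, each a convolution with an integrable function, with the following properties.
\begin{enumerate}
\item[(i)] $\|D_vf\|\le Ce^{5v}\|f\|$ for every bounded measurable $f$.
\item[(ii)] If $f\in\mathcal H$, then $\|D_vf\|\le e^{2v}\|f\|$, $\ \|(D_vf)'\|\le2e^{2v}\|f\|$, and $E(D_vf)(z+\sqrt v\,W)=f(z)$.
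\item[(iii)] Let $\cK_v=D_v\cK$. Then $\cK_0=\cK$. For $0<a'<2$ and $b'\in\mathbb R$, the function $z\mapsto\cK_v(a'z+b')$ belongs to $\mathcal H$, and $D_{v'}$ maps it to $z\mapsto\cK_{v+a'^2v'}(a'z+b')$.
\item[(iv)] $|\cK_v(z)-\mathbf 1_{z>0}|\le Ce^{v/2}e^{-c\sqrt{|z|}}$ for all real $z$.
\end{enumerate}
\end{lemma}

The second lemma, proved in Appendix (B), provides a very high but finite level. It will be used when the data do not support the preliminary estimate. From now on
\[
n=\lfloor N\ell^{-1/4}\rfloor .
\]

\begin{lemma}\label{lem:safety}
From $n$ observations one can compute a finite, randomized, equivariant level $U_\infty$ and an invariant statistic $\psi_\infty$ such that $E_\theta\psi_\infty=P_\theta(Y_{N+1}>U_\infty)$ for all $\theta$, and $|\psi_\infty|\le5d\,2^{-d}$ for all data.
\end{lemma}

\subsection{Definition of the calibrated estimator}

Split $Y_1,\dots,Y_N$ into a \emph{main part} of size $N-5n$ and five parts of size $n$, called the \emph{pilot}, \emph{test}, \emph{frame}, \emph{reserve} and \emph{last} parts. Let $\hat\theta=(\hat\xi,\hat\mu,\hat\sigma)$ be any estimator computed from the main part. The preliminary level is
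\begin{equation}\label{eq:t}
t=x_p(\hat\theta)+\hat\sigma\,\ell^6N^{-1/2}\,\mathbf 1\{2r\hat\xi\le-1+1/\ell\}.
\end{equation}

Let $K$ be the integer with $1/16<2^K\lambda\le1/8$, so that $K$ is of order $\ell$. Set
\[
J=\lceil7r\rceil+7,\qquad H=2\exp(4\ell^{3/4}),\qquad
k_i=\Big\lfloor\frac{n}{3(4J+3)}\max\Big(\frac1{(i+1)^2},\frac1K\Big)\Big\rfloor\quad(0\le i<K).
\]
Then $H=N^{o(1)}$, $k_i\ge N\ell^{-3/2}$ and $(4J+3)\sum_ik_i\le n$. So the frame part supplies all the maps $B_i$ and $\nu_{i,j}$ of Theorem \ref{th:identity}.

Let $\hat G$ be the empirical CDF of the pilot part, and define for $j=1,2,3$
\[
\hat T_j=\hat G^{-1}(q_j),\qquad \omega_j=N^{1/4}\big(\hat G^{-1}(q_j+N^{-1/4})-\hat T_j\big),\qquad \Delta=\min(\hat T_2-\hat T_1,\hat T_3-\hat T_2).
\]
Let $\hat A$ be the affine map with $\hat A(\hat T_1)=\hat T_2$ and $\hat A(\hat T_2)=\hat T_3$, and let $\hat a$ be its slope. This is the three-quantiles estimator of $A$. Define
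\begin{gather*}
t_i=\hat A^{-i}(t),\qquad y_i=\frac{t_i-\hat T_2}{\hat T_3-\hat T_2},\qquad
e_i=\frac{\hat a^i(\hat T_3-\hat T_2)(1+|y_i|)}{\sqrt{k_i}},\qquad s^2=\ell^{-1/2}\sum_{i<K}e_i^2,\\
s_i=s\hat a^{-i},\qquad I_i=(t_i-\ell^5s_i,\ t_i+\ell^5s_i],\qquad
\gamma_i=\frac{\big((1-y_i)\omega_2,\ y_i\omega_3\big)}{s_i\sqrt{k_i}},\qquad v_i=\gamma_i\Sigma\gamma_i^* .
\end{gather*}
Here $t_i,s_i,I_i$ are defined for $0\le i\le K$, and $y_i,e_i,\gamma_i,v_i$ for $0\le i<K$. The level $t$ will be smoothed at scale $s$. After $i$ steps it sits at $t_i$, with scale $s_i$. In units of $s_i$, a null map moves $t_i$ by an amount whose variance is about $v_i$.

The pilot part is \emph{accepted} if the following two conditions hold.
\begin{enumerate}
\item[(P1)] For $j=1,2,3$ one has $\omega_j\le\ell^{1/8}\Delta$, and
\[
|x-\hat T_j-\omega_j(\hat G(x)-q_j)|\le N^{-2/3}\Delta\qquad\text{whenever }|\hat G(x)-q_j|\le\epsilon .
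\]
\item[(P2)] $1-\hat G(t_i-\ell^5s_i)\le1/6$ for $0\le i\le K$.
\end{enumerate}
If it is not accepted, set $w=\Psi=0$. If it is accepted, set
\begin{gather*}
u_\pm=1-\hat G(t_K\mp\ell^5s_K)\pm N^{-1/3},\\
b=1-(1-u_+)^{2^{-K}}+2^{1-K}H(u_+-u_-),\qquad w=\min\big(1,\ (1-1/\ell)\,p/b\big).
\end{gather*}
In that case let $\Psi$ be the statistic \eqref{eq:Psi} for $h_0(x)=\cK((x-t)/s)$, where $\mathcal D_i$ is the operator $D_{v_i}$ acting in the variable $z=(x-t_i)/s_i$.

Compute $U_\infty$ and $\psi_\infty$ from the reserve part. Let $\psi$ be the average of
\[
w\Psi+(1-w)\psi_\infty
\]
over all reorderings of the $3n$ observations in the pilot, test and frame parts.

\begin{definition}[Calibrated estimator]\label{def:U}
Let $Z$ have CDF $\cK$. All randomizations are independent of each other and of the data.
\begin{enumerate}
\item Let $U_0=t+sZ$ with probability $w$, and $U_0=U_\infty$ otherwise.
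\item Let $p'=\big(p-(1-4p)\psi\big)/(4p)$, and write $p'=\eta/2+(1-\eta)/(n+1)$. Let $U_1$ be the first observation of the last part with probability $\eta$, and the maximum of the last part otherwise.
\item Let $U=U_0$ with probability $1-4p$, and $U=U_1$ otherwise.
\end{enumerate}
\end{definition}

\subsection{Exact calibration}

\begin{theorem}[Exact calibration]\label{th:exact}
There is an $N_0$, depending only on the sequence $(p_N)$, such that the following holds for all $N\ge N_0$ and every preliminary estimator $\hat\theta$. One has $0\le\eta\le1$ for all data, so $U$ is well defined and finite, and
\[
P_\theta(Y_{N+1}>U)=p\qquad\text{for every }\theta\in\mathbb R^2\times(0,\infty).
\]
If $\hat\theta$ is location and scale equivariant, so is $U$.
\end{theorem}

\begin{proof}
Equivariance is clear from the construction. We condition on the main part, so that $t$ is an arbitrary fixed number. We will prove that for all data
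\begin{equation}\label{eq:key}
|\psi|\le\Big(1-\frac1{2\ell}\Big)p .
\end{equation}

\emph{Step 1: \eqref{eq:key} implies the theorem.} It gives $1/(8\ell)\le p'\le1/2$, and hence $0\le\eta\le1$. Given the pilot part, $P(Y_{N+1}>t+sZ)=E\,h_0(Y_{N+1})$. Reordering i.i.d.\ observations does not change expectations. So Theorem \ref{th:identity} and Lemma \ref{lem:safety} give $P(Y_{N+1}>U_0)=E\psi$. The last part is independent of $\psi$, so $P(Y_{N+1}>U_1)=Ep'$. Therefore
\[
P(Y_{N+1}>U)=(1-4p)E\psi+4p\,Ep'=p .
\]

In Steps 2 to 6 we assume that the pilot part is accepted.

\emph{Step 2: a crude bound.} By (P1), $|\gamma_i|\le\sqrt2\,\ell^{1/8}e_i/s$. Also $\sum_ie_i^2/s^2=\ell^{1/2}$, and $\Sigma$ has trace less than 1. Hence
\begin{equation}\label{eq:sumv}
\sum_{i<K}v_i\le\sum_{i<K}|\gamma_i|^2\le2\ell^{3/4}.
\end{equation}
By Lemma \ref{lem:kernel}(i), all the functions in \eqref{eq:rec} are bounded by $C^K\exp(5J\sum_iv_i)\le N^C$, whatever affine maps are used. Let $\tilde\nu_{i,j}$ be $\nu_{i,j}$ if this map is regular, and the identity otherwise. Let $\tilde h_i,\tilde h_{i,j},\tilde\Psi$ be computed with these maps. Lemma \ref{lem:poly} gives
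\begin{equation}\label{eq:crude}
|\Psi|\le3^dN^C,\qquad|\tilde\Psi|\le3^dN^C .
\end{equation}

Let $\cF$ contain all the information in the data, except the order of the $2k_i$ pairs used by each null map. Given $\cF$, the null maps are independent. Let $\mathcal E\in\cF$ be the event that all step maps are regular, the test part satisfies Lemma \ref{lem:ranks}(ii), and all null maps satisfy Lemma \ref{lem:ranks}(iii). It is a rank event with negligible complement. In Steps 3 to 6 we work on $\mathcal E$.

\emph{Step 3: the maps in local coordinates.} Put $\phi_i(z)=t_i+s_iz$. We claim that each of the maps $\phi_i^{-1}\circ\tilde\nu_{i,j}\circ\phi_i$ and $\phi_i^{-1}\circ B_i\circ\phi_{i+1}$ has the form
\begin{equation}\label{eq:local}
z\mapsto(1+\alpha)z+\beta,\qquad \alpha=\tO(N^{-1/2}),\qquad|\beta|\le\ell^3 .
\end{equation}
We also claim that for $\tilde\nu_{i,j}$ the conditional law of $\beta$ given $\cF$ is within $\tO(N^{-1/6})$ of $\mathcal N(0,v_i)$ in Wasserstein-1 distance.

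Let $\hat g_1$ map $0,1$ to $\hat T_1,\hat T_2$ and let $\hat g_2$ map $0,1$ to $\hat T_2,\hat T_3$, both affinely. Then $\hat A=\hat g_2\circ\hat g_1^{-1}$. With $\rho_i=s_i/(\hat T_3-\hat T_2)$ we have
\[
\phi_i(z)=\hat g_2(y_i+\rho_iz),\qquad\phi_{i+1}(z)=\hat g_1(y_i+\rho_iz),\qquad
\frac{1+|y_i|}{\rho_i}=\sqrt{k_i}\,\frac{e_i}s\le\ell^{1/4}\sqrt N .
\]
Write a regular double frame as $\hat g_2\circ(\mathrm{id}+\varepsilon)$ and a regular simple frame as $\hat g_1\circ(\mathrm{id}+\varepsilon)$, with $\varepsilon$ affine. By (P1), $|\varepsilon(0)|$ and $|\varepsilon(1)|$ are at most $\delta=2\ell^{1/8}\epsilon$. If $\varepsilon,\varepsilon'$ belong to the two frames of a regular map, then $(\mathrm{id}+\varepsilon)\circ(\mathrm{id}+\varepsilon')^{-1}$ has slope $1+O(\delta)$. It sends $y$ to $y+\varepsilon(y)-\varepsilon'(y)+O(\delta^2(1+|y|))$. Hence $\alpha=O(\delta)$ and
\[
\beta=\frac{(1-y_i)(\varepsilon(0)-\varepsilon'(0))+y_i(\varepsilon(1)-\varepsilon'(1))}{\rho_i}+\tO(N^{-1/2}).
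\]
So $|\beta|\le C\ell^{19/8}$, which proves \eqref{eq:local}. For a regular null map, (P1) also gives
\[
\varepsilon(j-1)-\varepsilon'(j-1)=\frac{\omega_{j+1}V_j}{(\hat T_3-\hat T_2)\sqrt{k_i}}+O(N^{-2/3}),\qquad j=1,2,
\]
so that $\beta=\gamma_i\cdot V+\tO(N^{-1/6})$. For an irregular null map, $\beta=0$ and $\gamma_i\cdot V=\tO(\sqrt N)$, and this case has conditional probability at most $1/N$. The second claim now follows from Lemma \ref{lem:ranks}(iii) and \eqref{eq:sumv}.

\emph{Step 4: behavior outside the intervals $I_i$.} View $\tilde h_i$ and $\tilde h_{i,j}$ as functions of $z=\phi_i^{-1}(x)$. By \eqref{eq:rec}, \eqref{eq:local} and Lemma \ref{lem:kernel}(iii), each of $\tilde h_i$, $\tilde h_{i,j}$ and $D_{v_i}\tilde h_{i,j}$ is a sum of at most $2^{J(K+1)}\le N^C$ terms $\pm\cK_v(a'z+b')$. Each term involves at most $K(J+1)$ maps, so
\[
3/4\le a'\le5/4,\qquad|b'|\le C\ell^4,\qquad v\le C\ell^{3/4}.
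\]
The signs add up to $1$ for $\tilde h_i$ and $D_{v_i}\tilde h_i$, and to $0$ for $\tilde h_{i,j}$ and $D_{v_i}\tilde h_{i,j}$ when $j\ge1$. Call this sum $\iota$. All these functions $f$ belong to $\mathcal H$, and Lemma \ref{lem:kernel}(iv) gives
\begin{equation}\label{eq:tails}
|f(z)-\iota\,\mathbf 1_{z>0}|\le e^{-\ell^2}\qquad\text{for }|z|\ge\ell^5/2 .
\end{equation}
Let $\bar h_i$ and $\bar h_{i,j}$ be the conditional expectations of $\tilde h_i$ and $\tilde h_{i,j}$ given $\cF$. These are finite averages. So they and their images under $D_{v_i}$ also belong to $\mathcal H$ and satisfy \eqref{eq:tails}.

\emph{Step 5: contraction.} Let $f=D_{v_i}\bar h_{i,j-1}$, and let $\alpha,\beta$ correspond to $\tilde\nu_{i,j}$. By conditional independence and Lemma \ref{lem:kernel}(ii),
\[
\bar h_{i,j}(z)=E_W f(z+\sqrt{v_i}\,W)-E\big[f(z+\alpha z+\beta)\mid\cF\big].
\]
Removing $\alpha z$ changes the last term by at most $\|f'\|\,\ell^5\max|\alpha|$ if $|z|\le\ell^5$. If $|z|>\ell^5$, it changes it by at most $2e^{-\ell^2}$, because of \eqref{eq:tails}. What remains is at most $\|f'\|$ times the Wasserstein distance of Step 3. Moreover $\|f'\|\le2e^{2v_i}\|\bar h_{i,j-1}\|\le H\|\bar h_{i,j-1}\|$, and $H=N^{o(1)}$. Hence
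\[
\|\bar h_{i,j}\|\le N^{-1/7}\|\bar h_{i,j-1}\|+2e^{-\ell^2}.
\]
By \eqref{eq:rec} and Lemma \ref{lem:kernel}(ii), it follows that
\[
\|\bar h_{i+1}\|\le e^{2v_i}\big[(1+2N^{-1/7})\|\bar h_i\|+Ce^{-\ell^2}\big].
\]
Since $\|\bar h_0\|=1$ and $K=O(\ell)$, the bound \eqref{eq:sumv} and the choice of $J$ give
\begin{equation}\label{eq:norms}
\|\bar h_i\|\le H\quad(i\le K),\qquad\|\bar h_{i,J}\|\le2HN^{-r-1}\quad(i<K).
\end{equation}

\emph{Step 6: the terms of \eqref{eq:Psi}.} The conditional expectation $E(\tilde\Psi\mid\cF)$ is given by \eqref{eq:Psi} with $\bar h$ in place of $h$. By (P2), a proportion at most $1/5$ of the test part lies above the left end of each $I_i$, so Lemma \ref{lem:poly} applies there. By \eqref{eq:tails} and \eqref{eq:norms}, the sum over $i<K$ is bounded by
\[
K\big(2HN^{-r-1}+2^{1-d}H+2\cdot3^de^{-\ell^2}\big)=o(p/\ell).
\]
The function $|\bar h_K|$ is at most $e^{-\ell^2}$ to the left of $I_K$, at most $H$ on $I_K$, and at most $1+e^{-\ell^2}$ to the right of $I_K$. A proportion at most $u_+$ of the test part lies above the left end of $I_K$, and a proportion at most $u_+-u_-$ lies in $I_K$. So Lemma \ref{lem:poly}(i) and (ii) give $|\hM_{P_K}(\bar h_K)|\le b+e^{-\ell^2}$. By the definition of $w$,
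\begin{equation}\label{eq:onE}
\big|E(w\tilde\Psi\mid\cF)\big|\le(1-1/\ell)\,p+o(p/\ell)\qquad\text{on }\mathcal E .
\end{equation}
This also holds when the pilot part is not accepted, since then $w=0$.

\emph{Step 7: averaging over reorderings.} Fix any values of the $3n$ observations and order them at random. We have $\Psi=\tilde\Psi$ when all null maps are regular. This event and $\mathcal E$ are rank events, so each fails for a proportion at most $Ce^{-c\ell^2}$ of the orderings. By \eqref{eq:crude}, these orderings contribute at most $3^dN^Ce^{-c\ell^2}=o(p/\ell)$. Average first over the order of the pairs within each null map, and use \eqref{eq:onE}. This shows that the average of $w\Psi$ is at most $(1-1/\ell)p+o(p/\ell)$ in absolute value. Finally $|\psi_\infty|\le5d\,2^{-d}=o(p/\ell)$. All the remainders are uniform in the data and in $t$, so \eqref{eq:key} holds for $N\ge N_0$.
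\end{proof}

\section{Asymptotic accuracy of the calibrated estimator}\label{sec:accuracy}

From now on $\theta$ is fixed, and constants may depend on it. The natural scale for the error in estimating $x_p$ is
\[
\tau_N=N^{-1/2}\int_0^Lye^{\xi y}\,dy .
\]
Put $\Gamma=\int_0^Le^{\xi y}dy$, which is of the same order as $\sum_{i\le K}a^i$. Then $\tau_N$ is of order $\ell\,\Gamma N^{-1/2}$ for $\xi\ge0$, and of order $N^{-1/2}$ for $\xi<0$. By \eqref{eq:xp}, $|\nabla x_p(\theta)|$ is of order $\sqrt N\tau_N$. Within distance $1/\ell$ of $\theta$, the second derivatives of $x_p$ are $O(\ell\sqrt N\tau_N)$. So if $\hat\theta-\theta=O_P(N^{-1/2})$, then
\begin{equation}\label{eq:delta}
x_p(\hat\theta)-x_p(\theta)=\nabla x_p(\theta)\cdot(\hat\theta-\theta)+o_P(\tau_N)=O_P(\tau_N).
\end{equation}

\begin{theorem}[Accuracy]\label{th:accuracy}
Assume that $\hat\theta-\theta=O_P(N^{-1/2})$ under $P_\theta$.
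\begin{enumerate}
\item[(i)] If $\xi>-1/(2r)$, then $U=x_p(\hat\theta)+o_P(\tau_N)$, and $\bar G(U)/p\to1$ in probability.
\item[(ii)] If $\xi\le-1/(2r)$, then $U-x_p(\theta)=O_P(\ell^6N^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
With probability tending to 1, the indicator in \eqref{eq:t} is 0 in case (i) and 1 in case (ii). We show that $s=o_P(\tau_N)$ and that $w\to1$ in probability.

\emph{Condition (P1).} The function $G^{-1}$ is smooth near each $q_j$, and $\Delta$ converges to a positive limit. Since $\|\hat G-G\|=O_P(n^{-1/2})$, we have $\omega_j=(G^{-1})'(q_j)+O_P(\ell N^{-1/4})$. Apply \eqref{eq:osc} to the variables $G(Y_m)$ and expand $G^{-1}$. Uniformly over $|\hat G(x)-q_j|\le\epsilon$, this gives
\[
x-\hat T_j=(G^{-1})'(q_j)\,(\hat G(x)-q_j)+O_P(\ell^CN^{-3/4}).
\]
So (P1) holds with probability tending to 1.

\emph{The smoothing scale.} All the following bounds are uniform in $i\le K$. We have $(\hat a/a)^i=1+O_P(\ell n^{-1/2})$ and
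\[
A^i(T_2)=T_2+(T_3-T_2)\sum_{m<i}a^m,
\]
and the same formula holds with hats. Therefore
\begin{equation}\label{eq:iterates}
\hat A^i(\hat T_2)-A^i(T_2)=O_P(\ell\,\Gamma n^{-1/2}),\qquad t-\hat A^i(\hat T_2)=O_P(\Gamma).
\end{equation}
By definition,
\[
e_i\sqrt{k_i}=\hat a^i(\hat T_3-\hat T_2)+|t-\hat A^i(\hat T_2)| .
\]
If $\xi\ge0$, this is $O_P(\Gamma)$. Since $k_i\ge cn/K$, we get $\sum_ie_i^2=O_P(\ell^2\Gamma^2/n)$.

If $\xi<0$, let $x^*=\mu-\sigma/\xi$ be the upper endpoint of $G$, which is the fixed point of $A$. Then $x^*-A^i(T_2)=O(a^i)$ and $x^*-x_p=O(a^K)$. So $e_i\sqrt{k_i}=O_P(a^i+\ell^6N^{-1/2})$. Since $k_i\ge cn/(i+1)^2$ and $a<1$, we get $\sum_ie_i^2=O_P(1/n)$.

In both cases $\sum_ie_i^2=O_P(\tau_N^2N/n)$. Hence $s=O_P(\ell^{-1/8}\tau_N)$.

\emph{Position of the intervals $I_i$.} We have
\[
A^i(t_i)-t=A^i(\hat T_2)-\hat A^i(\hat T_2)+\big((a/\hat a)^i-1\big)\big(t-\hat A^i(\hat T_2)\big),
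\]
which is $O_P(\ell\,\Gamma n^{-1/2})$ by \eqref{eq:iterates}. The interval $A^i(I_i)$ has half-length $(a/\hat a)^i\ell^5s$. So all the intervals $A^i(I_i)$ lie within $o_P(\ell^5\tau_N)$ of $t$. Also, the function $\Lambda=-\log G$ satisfies $\Lambda(x)=2^i\Lambda(A^ix)$.

\emph{Case (i).} With the usual limit at $\xi=0$,
\[
\Lambda(x)=\lambda\big(1+\xi\lambda^\xi(x-x_p)/\sigma\big)^{-1/\xi}.
\]
The quantity $\lambda^\xi\tau_N$ is $O(\ell^2N^{-1/2})$ for $\xi\ge0$, and $O(N^{-r\xi-1/2})$ for $\xi<0$. Since $r\xi>-1/2$, there is $c\in(0,1/3)$ such that $\Lambda=\lambda(1+O(N^{-c}))$ within distance $\ell^5\tau_N$ of $x_p$. By \eqref{eq:delta}, $\Lambda=2^i\lambda(1+O_P(N^{-c}))$ on the closure of each $I_i$. As $2^K\lambda\le1/8$, condition (P2) holds with probability tending to 1. Moreover
\[
u_\pm=1-\exp(-2^K\lambda)+O_P(N^{-c}),\qquad\text{so that}\qquad b=p\,\big(1+O_P(HN^{-c})\big).
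\]
Thus $w\to1$ in probability, and $U=x_p(\hat\theta)+sZ$ with probability tending to 1. Both claims follow.

\emph{Case (ii).} Here $\xi<0$ and $x^*-x_p=\sigma\lambda^{-\xi}/|\xi|=O(N^{-1/2})$. So $t-x^*=\sigma\ell^6N^{-1/2}(1+o_P(1))$. With probability tending to 1, all the intervals $A^i(I_i)$ lie above $x^*$, and hence so do all the $I_i$. Then (P2) holds, $u_\pm=\pm N^{-1/3}$ and $b=O(pHN^{-1/3})$. So $w=1$ and $U=t+sZ$ with probability tending to 1, which proves the claim.
\end{proof}

\section{Comparison between calibrated estimators and the MLE}\label{sec:compare}

\subsection{Efficiency above the threshold}

For $\xi>-1/2$ the Fisher information matrix $\mathcal I_\theta$ of $G_\theta$ is finite and invertible. The Cram\'er--Rao bound for the return level is
\[
CRB_N(\theta)=N^{-1}\,\nabla x_p(\theta)\,\mathcal I_\theta^{-1}\,\nabla x_p(\theta)^*,
\]
which is of order $\tau_N^2$. We call an estimator $U$ \emph{efficient at $\theta$} if $(U-x_p(\theta))/\sqrt{CRB_N(\theta)}$ converges in distribution to $\mathcal N(0,1)$ under $P_\theta$.

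We use two results of \citet{bucher}. A maximizer of the likelihood over a compact subset of $\{\xi>-1\}$ with $\theta$ in its interior is consistent. If moreover $\xi>-1/2$, it satisfies
\begin{equation}\label{eq:mle}
\hat\theta_{MLE}-\theta=\mathcal I_\theta^{-1}\frac1N\sum_{m=1}^NS_\theta(Y_m)+o_P(N^{-1/2}),
\end{equation}
where $S_\theta$ is the score function.

\begin{corollary}\label{cor:efficient}
There is a finite, randomized, location and scale equivariant estimator $U$ with the following properties.
\begin{enumerate}
\item[(i)] For $N\ge N_0$, it satisfies $P_\theta(Y_{N+1}>U)=p$ for every $\theta$.
\item[(ii)] If $\xi>\max(-1/2,-1/(2r))$, then $U=x_p(\hat\theta_{MLE})+o_P(\sqrt{CRB_N(\theta)})$. In particular $U$ is efficient at $\theta$.
\item[(iii)] For all other values of $\xi$, $U-x_p(\theta)=O_P((\log N)^6/\sqrt N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\tilde\theta$ be the three-quantiles estimator which matches the empirical $q_1,q_2,q_3$-quantiles of the main part. Since $\xi=\log_2((T_3-T_2)/(T_2-T_1))$, it is a smooth function of these quantiles. So it is $\sqrt N$-consistent at every $\theta$.

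If $\tilde\xi\le-1/2+1/\ell$, put $\hat\theta=\tilde\theta$. Otherwise let $\hat\theta$ maximize the likelihood of the main part over the set
\[
|\xi'-\tilde\xi|\le1/4,\qquad|\mu'-\tilde\mu|\le\tilde\sigma,\qquad\tilde\sigma/2\le\sigma'\le2\tilde\sigma .
\]
We select the maximizer after standardizing the data by $(\tilde\mu,\tilde\sigma)$, so that $\hat\theta$ is equivariant.

If $\xi\le-1/2$, then $\hat\theta=\tilde\theta$ with probability tending to 1. If $\xi>-1/2$, then with probability tending to 1 the set above contains a fixed neighborhood of $\theta$ and lies in a fixed compact subset of $\{\xi>-1\}$. So \eqref{eq:mle} applies to the main part. Since $n=o(N)$, this gives $\hat\theta-\hat\theta_{MLE}=o_P(N^{-1/2})$. Now apply Theorems \ref{th:exact} and \ref{th:accuracy}, together with \eqref{eq:delta}.
\end{proof}

\subsection{The threshold is sharp}

The next result applies even to estimators which are only conservative.

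\begin{theorem}\label{th:converse}
Let $-1/2<\xi\le-1/(2r)$. Let $U$ be any estimator, randomized or not, such that for all large $N$ one has $P_{\theta'}(Y_{N+1}>U)\le p$ for all $\theta'$. Then $U$ is not efficient at $\theta$. If $\xi<-1/(2r)$, there is $c>0$ such that
\[
P_\theta\Big(U-x_p(\theta)\ge c\sqrt{\log N/N}\Big)\to1 .
\]
\end{theorem}

\begin{proof}
Let $\alpha=-1/\xi$, so that $2<\alpha\le2r$. For some $\beta>0$ we have $-\log G(x)=\beta(x^*-x)_+^\alpha$. Also $N\,CRB_N(\theta)$ has a finite positive limit.

Suppose first that $\alpha=2r$. Then $\sqrt N(x^*-x_p)$ has a finite positive limit. If $U$ were efficient, $\bar G(U)/p$ would converge in distribution to $(1-c_1W)_+^\alpha$ for some $c_1>0$. Fatou's lemma and Jensen's inequality would give
\[
1\ge E(1-c_1W)_+^\alpha\ge\big(E(1-c_1W)_+\big)^\alpha>1,
\]
a contradiction.

Suppose now that $\alpha<2r$. Let $\delta=2c\sqrt{\ell/N}$ and $\theta'=(\xi,\mu+\delta,\sigma)$. With $X=x^*-Y_1$, the log-likelihood ratio of $\theta$ against $\theta'$ for one observation is
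\[
-(\alpha-1)\log(1+\delta/X)+\beta\big((X+\delta)^\alpha-X^\alpha\big).
\]
It is bounded in absolute value by $C\delta(X^{-1}+1+X^\alpha)$. Its first-order term in $\delta$ has mean zero under $P_\theta$, and the remainder is bounded by $C\delta^2(X^{-2}+1+X^\alpha)$. Since $\alpha>2$, $EX^{-2}$ is finite. So its mean and variance are at most $C_1\delta^2$, with $C_1$ independent of $c$. By Chebyshev's inequality, the log-likelihood ratio of the whole sample is at most $2C_1N\delta^2=8C_1c^2\ell$ with $P_\theta$-probability tending to 1.

Let $\mathcal A=\{U\le x^*+\delta/2\}$. On $\mathcal A$ we have $1-G_{\theta'}(U)\ge N^{-\alpha/2}$ for large $N$. Therefore
\[
p\ge N^{-\alpha/2}P_{\theta'}(\mathcal A)\ge N^{-\alpha/2-8C_1c^2}\big(P_\theta(\mathcal A)-o(1)\big).
\]
Choose $c$ with $8C_1c^2<r-\alpha/2$. Then $P_\theta(\mathcal A)\to0$. Since $x_p<x^*$, this proves the last claim, which also rules out efficiency.
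\end{proof}

Thus, in the range $\xi>-1/2$ where the Cram\'er--Rao bound exists, exact calibration and efficiency are compatible if and only if $\xi>-1/(2r)$. For $\xi\ge0$ they are compatible for return periods of any polynomial order.

\subsection{Limitations}\label{sec:limits}

The estimator of Definition \ref{def:U} is not meant for records of practical length. The bound $N_0$ given by the proof is enormous, and $\psi$ is an average over all reorderings of $3n$ observations. With a probability tending to zero, $U$ takes the very large value $U_\infty$. So its efficiency holds in distribution, and we make no claim about its mean squared error. Each $p$ is treated separately, and the levels obtained for different $p$ need not be ordered. The observations are assumed to be exactly i.i.d.\ GEV. We do not know whether randomization can be avoided, or whether the results extend to return periods which grow faster than every power of $N$.

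\section*{APPENDIX (A): Proof of Lemma \ref{lem:kernel}}

We use an infinite product of the type introduced by \citet{ingham}. With $\operatorname{sinc}z=\sin z/z$, let
\[
\kappa(z)=c_0\prod_{j\ge1}\operatorname{sinc}^2\big(z/(4j^2)\big).
\]
This function is entire, and nonnegative on $\mathbb R$. We have $|\operatorname{sinc}(x+\mathrm iy)|\le e^{|y|}\min(1,1/|x|)$ and $\sum_j2/(4j^2)<1$. Each factor with $8j^2\le|x|$ contributes an extra $1/4$, so
\begin{equation}\label{eq:kappa}
|\kappa(x+\mathrm iy)|\le Ce^{|y|}e^{-c\sqrt{|x|}} .
\end{equation}
Choose $c_0$ so that $\kappa$ is a probability density, and let $\cK$ be its CDF. By the Paley--Wiener theorem, the Fourier transforms of $\kappa$ and $\cK$ are supported in $[-1,1]$.

Let $\chi$ be smooth and even, equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$. Let $D_v$ be the convolution with the Schwartz function whose Fourier transform is $\chi_v(\zeta)=\chi(\zeta)e^{v\zeta^2/2}$. This function has integral 1. Its $L^1$ norm is at most $C(\|\chi_v\|_{L^2}+\|\chi_v'\|_{L^2})\le Ce^{5v}$, which proves (i).

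Let $f\in\mathcal H$. Gaussian smoothing multiplies Fourier transforms by $e^{-v\zeta^2/2}$, which gives the last claim of (ii). Expanding the exponential in $\chi_v$ gives
\begin{equation}\label{eq:series}
D_vf=\sum_{m\ge0}\frac{(-v/2)^m}{m!}\,f^{(2m)} .
\end{equation}
Bernstein's inequality \citep{boas} states that $\|f'\|\le2\|f\|$ for $f\in\mathcal H$. This gives the two bounds of (ii). Statement (iii) follows from \eqref{eq:series} and the chain rule.

Finally, \eqref{eq:series} and a Taylor expansion give $\cK_v'(x)=E\,\kappa(x+\mathrm i\sqrt v\,W)$. By \eqref{eq:kappa}, $|\cK_v'(x)|\le Ce^{v/2}e^{-c\sqrt{|x|}}$. The function $\cK_v$ has limits $0$ and $1$ at $-\infty$ and $+\infty$. Integrating the last bound gives (iv), with a smaller $c$. \qed

\section*{APPENDIX (B): Proof of Lemma \ref{lem:safety}}

We spread the law of $U_\infty$ so widely that it is almost invariant under all regular maps. This is the averaging device behind the Hunt--Stein theorem \citep{bondar}.

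Let $k=\lfloor n/9\rfloor$. From the $n$ observations take a pilot sample, a test sample, a null map $\nu$ and a step map $B$, all independent and of size $k$. Choose the origin and the unit so that this pilot sample has minimum 0 and maximum 1. Let $\delta$ be its smallest spacing. With $X$ uniform on $[0,1]$, set
\[
U_\infty=(2/\delta)^{6^dX},\qquad
h(x)=P(U_\infty<x\mid\text{data})=\min\Big(1,\ \frac{\log\max(x,1)}{6^d\log(2/\delta)}\Big).
\]

For a regular frame $g$, the points $g(0)$ and $g(1)$ lie in $[0,1]$. At least two pilot points lie between them, so $g(1)-g(0)\ge\delta$. Hence a regular map $f$ satisfies
\[
\max(f(x),1)\le(2/\delta)\max(x,1),
\]
and so does $f^{-1}$. It follows that $\|h-h\circ f\|\le6^{-d}$.

Let $Q=P_1+\dots+P_d$. Summing \eqref{eq:R} over $i<d$ gives $P_0=Q\circ\pi-Q+P_d+\sum_{i<d}R_i$. By Lemma \ref{lem:doubling}, applied conditionally on the pilot sample,
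\[
\Psi_\infty=\hM_{Q\circ\pi}(h-h\circ\nu)-\hM_Q(h-h\circ B)+\hM_{P_d}(h)+\sum_{i<d}\hM_{R_i}(h)
\]
has expectation $E\,\M_{P_0}(h)=P_\theta(Y_{N+1}>U_\infty)$. Lemma \ref{lem:poly} gives $|\Psi_\infty|\le4d\,3^d$ for all data.

By Lemma \ref{lem:ranks}, outside a negligible rank event, $\nu$ and $B$ are regular and a proportion at most $1/5$ of the test sample exceeds 1. Since $h$ vanishes on $(-\infty,1]$, Lemma \ref{lem:poly} then gives
\[
|\Psi_\infty|\le d\,3^d6^{-d}+d\,6^{-d}+2^{-d}+d\,2^{-d}\le4d\,2^{-d}.
\]
Let $\psi_\infty$ be the average of $\Psi_\infty$ over all reorderings of the $n$ observations. It has the same expectation as $\Psi_\infty$, and for all data
\[
|\psi_\infty|\le4d\,2^{-d}+Cd\,3^de^{-c\ell^2}\le5d\,2^{-d}.
\]
This proves the lemma. \qed

\end{document}
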